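# Pass-Efficient Facility Location with Deletions: Tight Space Bounds in the Distance Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang gave a $3\ell$ pass algorithm for $k$-facility location on $n$ points with approximation ratio $O(\ell)$ and space $\tilde O(k^{1-1/\ell}n^{1/\ell})$. We determine how far this tradeoff can be improved when the stream may delete points as well as insert them, and the metric is accessed through a distance oracle. Here $n$ bounds the number of points that remain at the end of the stream.

Our main result is a lower bound. If $k>\ell$ and $(n/k)^{1/\ell}\ge 1536\ell$, then every randomized $\ell$ pass algorithm with polynomially many distance queries and a polynomial approximation ratio needs $\Omega(k^{1-1/\ell}n^{1/\ell}/\ell^2)$ bits. This holds for $k$-median, and for facility location with equal costs when the optimum opens $k$ facilities. We match the bound, up to polylogarithmic factors, with an $\ell$ pass algorithm for arbitrary costs whose approximation ratio is an absolute constant. Some limit on queries is necessary: with unlimited queries and free random bits, three passes and $\tilde O(k)$ bits suffice.

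## 1 Introduction

A massive data set is often stored as a log of changes, in which later entries may cancel earlier ones. An algorithm can scan such a log a few times, but can hold little of it in memory. One would like to know how much memory each additional scan saves.

We study this question for facility location. Given a set $X$ of points in a metric space and a facility cost $f_x$ for each point, the goal is to choose $F\subseteq X$ minimizing
$$\mathrm{cost}(F)=\sum_{x\in F}f_x+\mathrm{service}(X,F),\qquad \mathrm{service}(X,F)=\sum_{x\in X}d(x,F).$$
The *$k$-facility location* problem adds the constraint $|F|\le k$. Its special case with zero facility costs is $k$-median.

Chang [4] gave two multiple pass algorithms with ratio $O(\ell)$. For facility location he uses $3(\ell-1)$ passes and space $\tilde O(k^*n^{2/\ell})$, where $k^*$ is the size of the output. For $k$-facility location he uses $3\ell$ passes and space $\tilde O(k^{1-1/\ell}n^{1/\ell})$. He asked whether less space is possible, and whether there are lower bounds for instances that need only $k$ facilities.

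Chang's streams contain only insertions, and for such streams $k$-median can be approximated in one pass with $O(k\log^2n)$ space [5]. His sampling method, however, also works when points can be deleted (Section 1.3). We show that in this setting his polynomial factor is unavoidable.

**The model.** The universe is $[U]$. Distances between distinct points are integers in $[1,\Delta]$, and facility costs are integers in $[0,\Delta]$. Each update inserts an absent point or deletes a present one, and carries that point's cost. The instance $X$ is the set present at the end, and $|X|\le n$. The algorithm knows $k\le n\le U$ and $\Delta$.

The algorithm learns distances by *queries* to an oracle, and may query any two points of $[U]$. It keeps $s$ bits between updates and answers after the last pass. In the lower bounds it also has, free of charge, a random string, its position in the stream, and unlimited scratch space while it processes an update. The notation $\tilde O$ hides factors polylogarithmic in $U\Delta$. Logarithms are to base 2.

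### 1.1 Our Results and Techniques

We prove that $\ell$ passes require about $k^{1-1/\ell}n^{1/\ell}$ bits when queries are limited. The hard instance has clusters on $\ell+1$ levels, whose sizes fall by a factor of about $(n/k)^{1/\ell}$ from one level to the next. Every cluster needs a facility. Sampling uncovers one level per pass, and we must show that no other use of the memory is faster. The proof has three ingredients.

First, we cut the stream into $\ell+1$ segments, any $\ell$ of which leave $X$ hidden in a much larger set. Then $\ell$ passes consist of $\ell+1$ phases, each of which misses one segment. Within a phase, the algorithm cannot tell which pairs are worth querying, except by using its memory.

Second, an algorithm that finds a large cluster might list it with the oracle and subtract it from a stored sketch, exposing the small clusters. To prevent this, we give each point of $X$ *twins* that lie in the same cluster but not in $X$. An information inequality then shows that learning the large cluster does not help to decode the small ones.

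Third, we use about $k/\ell$ independent copies of the construction and divide the information in the memory among them.

#### 1.1.1 Summary of Results

1. In Section 2, we prove a lower bound of $\Omega(k^{1-1/\ell}n^{1/\ell}/\ell^2)$ bits for $\ell$ passes, when $k>\ell$ and $(n/k)^{1/\ell}$ is at least a constant times $\ell$. It holds for any query budget $Q$ in a universe of size $Qn^{O(1)}$. For fixed $0<\delta\le1/2$, it also holds for $U^{2-\delta}$ queries in a universe of size $U=n^{O(1/\delta)}$.
2. In Section 3, we give a polynomial time $\ell$ pass algorithm for $k$-facility location with ratio $O(1)$ and space $\tilde O(k^{1-1/\ell}n^{1/\ell})$.
3. In Section 4, we show that the query exponent 2 is sharp. In the model of the lower bound, $\tilde O(U^2)$ queries allow three passes and $\tilde O(k)$ bits on streams of length $O(U)$.

Thus, for fixed $\ell$ and $\ell<k\le n^{1-\Omega(1)}$, polynomial time algorithms that tolerate deletions can reach Chang's space bound for $k$-facility location in $\ell$ passes and no fewer. Nor can they remove the factor $n^{\Theta(1/\ell)}$ from his bound for facility location, even when $k^*$ is a constant. Our lower bounds use deletions in an essential way, and say nothing about insertion-only streams.

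### 1.2 Related Work

For insertion-only streams, Charikar, O'Callaghan and Panigrahy [5] gave the one pass $k$-median algorithm mentioned above. Fotakis [11] gave a one pass facility location algorithm that stores only its open facilities. Chang [4] proved an $\Omega(n/\ell)$ lower bound for approximating the cost, on instances that need $\Omega(n)$ facilities. That bound does not exceed the size of the solution.

Geometric streams with deletions were introduced by Indyk [17]. In Euclidean space, $k$-median has one pass algorithms with only polylogarithmic dependence on $n$, due to Frahling and Sohler [12] and Braverman *et al* [2]. Czumaj *et al* [7] estimate the cost of Euclidean facility location with equal costs. These algorithms hash a known ambient space, which a distance oracle does not supply.

The closest lower bound is that of Khanna, Padaki, Singal and Waingarten [19]. They show that a one pass $c$-approximation of the diameter under deletions needs $U^{\Omega(1/c)}$ space in some metric. Their result allows unlimited queries, whereas ours does not. It does not extend to more passes, since two passes approximate the diameter in polylogarithmic space. Their instance, a cluster with one outlier, resembles our case $\ell=1$. Cohen-Addad, Schwiegelshohn and Sohler [6] prove distance oracle lower bounds for sliding windows. We know of no earlier multiple pass lower bound for arbitrary constant factor approximation of $k$-median or facility location that exceeds the solution size by a polynomial factor.

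Tradeoffs of the form $n^{1/\ell}$ go back to Munro and Paterson [21]. Splitting a stream among $\ell+1$ parties is familiar from the pass elimination method of Guha and McGregor [13]. Hiding the final input in random shares of the stream appears in Hosseini, Lovett and Yaroslavtsev [15]. Dividing information among independent copies follows Bar-Yossef *et al* [1]. The algorithm of Section 3 mostly assembles known ideas, from Chang [4] and from the successive sampling of Mettu and Plaxton [20]; see also [9].

### 1.3 Review of Chang's multiple pass algorithm

Building on Indyk [16], Chang's algorithm repeats the following steps.

1. Sample uniformly from the points that are not yet serviced.
2. For each sampled point and each rounded facility cost, find the nearest point with that cost.
3. Cluster the sample, and set aside all but the points farthest from the chosen facilities.

The unserviced points are described by a stored test, which applies equally well to insertions and deletions. The samplers of [18] can therefore carry out Step 1 under deletions, and Step 2 to within a factor of two. This observation motivates our question, but the proofs below do not depend on it.

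## 2 The Lower Bound

This section establishes our main theorem.

**Theorem 1** *Let $\ell,Q\ge1$, $k\ge\ell+1$ and $n$ be integers with $(n/k)^{1/\ell}\ge1536\ell$, and let $\alpha\ge1$. For some $U=Qn^{O(1)}$ and $\Delta=O(\alpha n^2)$, every $\ell$ pass algorithm for streams with deletions that makes at most $Q$ queries needs $\Omega(k^{1-1/\ell}n^{1/\ell}/\ell^2)$ bits to perform any of these tasks with probability $2/3$:*

*(a) find an $\alpha$-approximate facility location solution, given that all costs are equal and the optimum opens $k$ facilities;*

*(b) find an $\alpha$-approximate $k$-median solution;*

*(c) output a number between the optimum $k$-median cost and $\alpha$ times that cost.*

*This holds even if all nonzero distances are $1$ or $\Delta$, no point is inserted twice, and the stream has length $n^{O(1)}$.*

**Remark** The exponents hidden in $n^{O(1)}$ are absolute, so $Q$ affects only the length of a point's name. For polynomially bounded $\alpha$, taking $Q$ to be a large power of $n$ covers every algorithm whose number of queries is polynomial in the bit length of the stream.

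We derive Theorem 1 in Section 2.2 from the following version, in which the stream is about as long as the universe.

**Theorem 2** *Let $0<\delta\le1/2$, $\alpha\ge1$, $k\ge\ell+1$ and $(n/k)^{1/\ell}\ge768\ell/\delta$. There are $U$ with $n^{32/\delta}\le U\le2n^{2+32/\delta}$ and $\Delta=O(\alpha n^2)$ for which the following holds. If an $\ell$ pass algorithm for streams with deletions makes at most $U^{2-\delta}$ queries and performs (a), (b) or (c) with probability $0.65$, then*
$$s\ge\frac{\delta\,k^{1-1/\ell}n^{1/\ell}}{1536\,\ell^2}.$$
*This holds even if all nonzero distances are $1$ or $\Delta$ and no point is inserted twice.*

We may assume $s\le n$. The hypotheses give $n\ge3072$. Set
$$t=\ell+1,\qquad g=\lfloor k/t\rfloor,\qquad h=\lfloor(n/3k)^{1/\ell}\rfloor,\qquad \Delta=\lceil2\alpha n^2\rceil+1,$$
and let $L=2^w$ be the least power of two that is at least $n^{32/\delta}$. Then
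$$g\ge\frac{k}{4\ell},\qquad h\ge\frac{(n/k)^{1/\ell}}6\ge\frac{128\ell}{\delta}.\tag{1}$$

**The random instance.** The universe consists of $k-gt$ *spare* points and $g$ *groups*. Each group has $N=\sum_{r=1}^t2h^{t-r}$ *blocks*, and each block has $t(L-1)+1$ points. The following choices are uniform, and are made independently for each group or block.

1. In each group, assign *level* $r$ to $2h^{t-r}$ of the blocks, for $r=1,\dots,t$.
2. In each block $j$, choose a *survivor* $x_j$. Color the other points with $t$ colors, using each color $L-1$ times.
3. In each block $j$, choose one *twin* of each color. The survivor and the $t$ twins form the set $K_j$ of *marked* points.

*Cluster* $(\gamma,r)$ consists of the marked points in the level $r$ blocks of group $\gamma$. Distinct points in the same cluster are at distance 1, and all other distinct points are at distance $\Delta$. To *dissolve* a cluster is to change its internal distances to $\Delta$.

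The stream has $t$ segments. Segment 1 inserts every point that does not have color 1. For $c=2,\dots,t$, segment $c$ deletes the points of color $c$. Each segment lists its points in increasing order.

The final set $X$ consists of the survivors and the spare points. Since $N\le4h^\ell$, we have $|X|\le3kh^\ell\le n$. Also $L\le U\le n^2L$.

The set $X$ splits into $k$ classes at mutual distance $\Delta$: one for each cluster and one for each spare point. For task (a), let every facility cost $n$. The optimum opens one facility in each class and costs less than $(k+1)n\le2n^2$. For $k$-median the optimum is at most $n$. In both problems, an $\alpha$-approximate solution must open a facility in every class. In (a) it opens at most $\alpha(k+1)$ facilities.

**Phases.** The algorithm reads $\ell t$ segments in all. Divide them into $t$ consecutive *phases* of $\ell$ segments each. Phase $i$ reads every segment except segment $t+1-i$.

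For tasks (a) and (b), we let the algorithm finish by querying each of its at most $n$ output points against every point of $[U]$. In all three tasks, it now makes at most $q=2U^{2-\delta}$ queries. We view the processing of each update as a decision tree, so that it is defined for arbitrary oracle answers. A phase that attempts more than $q$ queries is halted with its memory set to zero. This never happens on a legal input.

We will compare the actual run with a run in which one group's clusters appear one level at a time.

**Definition 1** *Fix a group $\gamma$, and let $J_i$ be the set of its blocks of level at least $i$. In the* blind run *for $\gamma$, the queries of phase $i$ are answered with the clusters $(\gamma,i),\dots,(\gamma,t)$ dissolved. Let $G_i$ be the graph of pairs queried in phase $i$ of this run, and $M_i$ the memory after that phase. The group is* clean through phase $r$ *if, for every $i\le r$, no edge of $G_i$ joins two marked points of blocks in $J_i$. It is* clean *if this holds for $r=t$.*

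If $\gamma$ is clean through phase $r$, then the blind and actual runs receive the same answers, and so coincide, through phase $r$. Lemma 3 shows that a correct algorithm cannot leave a group clean too often. Lemmas 4 and 5 show that an algorithm with little memory does so.

**Lemma 3** *Each group is clean with probability at most $0.7$, over the instance and the random string.*

PROOF: In tasks (a) and (b), a correct output contains a survivor from cluster $(\gamma,t)$. The final queries join it to its twins. Hence the output is wrong whenever $\gamma$ is clean.

For task (c), consider also the same stream with cluster $(\gamma,t)$ dissolved. That cluster has two survivors, so there are now $k+1$ classes and the optimum is at least $\Delta>\alpha n$. No answer is correct for both instances. If $\gamma$ is clean, the runs on both instances coincide with the blind run, and one of them errs. This has probability at most $2\cdot0.35$. □

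From now on, fix the algorithm's random string. Let $B_r$ consist of all survivors and colors, the set $J_r$, and the levels and twins of all blocks outside $J_r$. Definition 1 gives the following property.

> (∗) $B_r$ determines $J_i$, $G_i$ and $M_i$ for all $i\le r$. Given $B_r$, the twins of blocks in $J_r$ and the assignment of levels within $J_r$ are still uniform and independent.

Cleanness itself depends on the twins in $J_r$. To make use of (∗), we replace it by a condition that does not.

**Definition 2** *A graph* endangers *a set $J$ of blocks if it joins two survivors of blocks in $J$, or if some such survivor has degree at least $\sqrt q$. Let $A_r$ be the event that, for every $i\le r$, $G_i$ does not endanger $J_i$.*

The event $A_r$ is determined by $B_r$. Put $\varepsilon=L^{-\delta/8}\le n^{-4}$.

**Lemma 4** *Fix a graph $G$ with at most $q$ edges and a set $J$ of blocks.*

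*(i) If the survivors of $J$ are independent, and each is uniform on $L$ points of its block, then $G$ endangers $J$ with probability at most $\varepsilon^2$.*

*(ii) Fix survivors and colors so that $G$ does not endanger $J$. Over the choice of twins, $G$ joins two marked points of blocks in $J$ with probability at most $\varepsilon^2$.*

PROOF: Let $\theta=\sqrt q/L$. Since $U\le n^2L$, we have $\theta\le\sqrt2\,n^2\varepsilon^4\le\varepsilon^2/(6n)$.

For (i), each edge joins two survivors with probability at most $L^{-2}$. At most $2\sqrt q$ points have degree at least $\sqrt q$, and each is a survivor of $J$ with probability at most $1/L$. The total is at most $\theta^2+2\theta\le\varepsilon^2$.

For (ii), at most $n\sqrt q$ edges touch survivors of $J$, and none joins two of them. A given point is a twin with probability at most $1/(L-1)$. Two given points are both twins with probability at most $1/(L-1)^2$. The total is at most $2n\theta+4\theta^2\le\varepsilon^2$. □

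Applying (ii) conditionally on $B_i$, for each $i\le r$, gives
$$\Pr[A_r\text{ holds and }\gamma\text{ is not clean through phase }r]\le t\varepsilon^2.\tag{2}$$

Consider a phase that misses segment $c$. Its *view* $V$ is the list, for every block, of the color classes other than $c$. The view determines all the updates read in the phase. It also determines the set $P_j$ consisting of $x_j$ and the points of color $c$ in block $j$, and $|P_j|=L$. Let $y_j$ be the twin of color $c$. Given $V$, the pairs $(x_j,y_j)$ are independent, and each is a uniform ordered pair of distinct points of $P_j$. Write $e_j=\{x_j,y_j\}=K_j\cap P_j$.

The graph $G_1$ is determined by the view of phase 1 and the levels and marked sets of the other groups. Hence Lemma 4(i) gives
$$\Pr[\text{not }A_1]\le\varepsilon^2.\tag{3}$$

The next lemma handles the later phases. It uses an information inequality, Lemma 6, which we prove in Section 2.1.

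**Lemma 5** *For $1\le r\le\ell$, the average over groups of $\Pr[A_r\setminus A_{r+1}]$ is at most $\dfrac{8(s/g+2)}{\delta h}+\varepsilon$.*

PROOF: Let $V$, $P_j$ and $e_j$ refer to phase $r+1$. Let $M$ be the memory of the *actual* run after phase $r$. Let $E$ consist of $V$, all levels and all marked sets. Given $E$, the survivors are independent, with $x_j$ uniform on $e_j$. Write $x^\gamma$ for the survivors of group $\gamma$, and put $s_\gamma=I(M;x^\gamma\mid E)$. Independence gives
$$\sum_\gamma s_\gamma\le H(M)\le s.\tag{4}$$

Fix $\gamma$. Let $W=M_r$ if $A_r$ holds, and $W=\bot$ otherwise. By (2), $W$ equals $M$ or $\bot$ except with probability $t\varepsilon^2$. So $H(W\mid M)\le\log3+t\varepsilon^2s\le2$, and
$$I(W;x^\gamma\mid E)\le s_\gamma+2.\tag{5}$$

Put $J=J_r$, $T=J_{r+1}$ and $S=J\setminus T$. The level sizes give $|T|/|J|\le1/h$. Let $Z$ consist of $V$, the set $J$, and the levels and marked sets of all blocks outside $J$. Let $Z'=(Z,T,K_S)$, where a set in a subscript denotes the corresponding tuple.

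**Claim:** $I(W;x_T\mid Z')\le w(s_\gamma+2)/h$.

PROOF OF CLAIM: By (∗), $W$ is a function of $Z$, $x_J$ and the survivors outside $J$. Given $Z$, those outside survivors are independent of all choices within $J$. Therefore, conditionally on $Z$:

- the $x_j$ with $j\in J$ are independent and uniform on the sets $P_j$;
- given also $(x_J,W)$, the $y_j$ with $j\in J$ are independent and uniform on $P_j\setminus\{x_j\}$;
- the levels within $J$, the twins in $J$ of colors other than the missing one, and the triple $(W,x_J,y_J)$ are mutually independent.

In particular, $T$ is an independent uniform subset of $J$ of fixed size. Lemma 6 applies for each value of $Z$, and gives
$$I(W;x_T\mid Z,T,e_S)\le\frac wh\,I(W;x_J\mid Z,e_J).$$
By the third property, the left side equals $I(W;x_T\mid Z')$, and the information on the right equals $I(W;x_J\mid E)$. The claim follows from (5). □

The variable $Z'$ determines the updates of phase $r+1$ and the metric used in that phase of the blind run. Let $G$ be $G_{r+1}$ if $W\ne\bot$, and the empty graph otherwise. Then $G$ is a function of $(Z',W)$, and $A_r\setminus A_{r+1}$ is the event $\mathcal E$ that $G$ endangers $T$.

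Let $\mu$ be the law of $(Z',W,x_T)$. Let $\nu$ be the law obtained by drawing $W$ and $x_T$ independently given $Z'$, so that $D_{\rm KL}(\mu\|\nu)=I(W;x_T\mid Z')$. Given $Z'$, the tuple $x_T$ is uniform on $\prod_{j\in T}P_j$. Thus $\nu(\mathcal E)\le\varepsilon^2$ by Lemma 4(i).

The Donsker–Varadhan inequality states that $\mathrm E_\mu\psi\le D_{\rm KL}(\mu\|\nu)+\log\mathrm E_\nu2^\psi$ for every bounded function $\psi$. Taking $\psi=\log(1/\varepsilon)\mathbf 1_{\mathcal E}$ gives
$$\mu(\mathcal E)\log(1/\varepsilon)\le\frac{w(s_\gamma+2)}h+\log(1+\varepsilon).$$
Here $\log(1/\varepsilon)=\delta w/8\ge2$ and $\log(1+\varepsilon)\le2\varepsilon$. So $\mu(\mathcal E)\le8(s_\gamma+2)/(\delta h)+\varepsilon$. Average over $\gamma$ and use (4). □

PROOF OF THEOREM 2: By (2), (3) and Lemma 5, for every random string, a uniformly chosen group fails to be clean with probability at most
$$\frac{8\ell(s/g+2)}{\delta h}+\ell\varepsilon+(t+1)\varepsilon^2\le\frac{8\ell(s/g+2)}{\delta h}+0.05.$$
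By Lemma 3, the right side is at least $0.3$. Together with (1), this gives
$$s\ge g\left(\frac{\delta h}{32\ell}-2\right)\ge\frac{\delta gh}{64\ell}\ge\frac{\delta\,k^{1-1/\ell}n^{1/\ell}}{1536\,\ell^2}.\qquad\square$$

### 2.1 Hiding behind twins

We now prove the inequality used in Lemma 5. Suppose that each coordinate outside a small random set $T$ is narrowed down to two possibilities. The inequality says that a summary chosen without knowledge of $T$ still reveals little about the coordinates in $T$.

**Lemma 6** *Let $x_j$, $j\in J$, be independent and uniform on sets $P_j$ of size $2^w$, and let $W$ be jointly distributed with them. Given $(x_J,W)$, choose independent uniform $y_j\in P_j\setminus\{x_j\}$, and put $e_j=\{x_j,y_j\}$. Let $T$ be an independent uniform subset of $J$ of size $a$, and let $S=J\setminus T$. Then*
$$I(W;x_T\mid T,e_S)\le\frac{wa}{|J|}\,I(W;x_J\mid e_J).$$

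PROOF: We repeatedly use the standard fact that
$$I(W;A\mid R)\le I(W;A\mid R,C)\quad\text{if $A$ and $C$ are independent given $R$.}\tag{6}$$

First consider one coordinate. Suppose that $R$ is independent of $x_j$, and that $y_j$ is independent of $(W,R)$ given $x_j$. We show that
$$I(W;x_j\mid R)\le w\,I(W;x_j\mid R,e_j).\tag{7}$$
For a pair $e\subseteq P_j$, let $\phi(e)$ be the value of $I(W;x_j\mid R)$ conditioned on the event $x_j\in e$. Conditioning on $e_j=e$ gives the same law of $(W,R,x_j)$. So $I(W;x_j\mid R,e_j)$ is the average of $\phi$ over all pairs.

Identify $P_j$ with $\{0,1\}^w$ by a bijection, and let $b_1,\dots,b_w$ be the bits of $x_j$. As in Han's inequality, the chain rule and (6) give
$$I(W;x_j\mid R)\le\sum_{u=1}^wI\bigl(W;b_u\mid R,(b_v)_{v\ne u}\bigr).$$
The $u$th term is the average of $\phi$ over the pairs that differ only in bit $u$. Averaging over all bijections proves (7).

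Next fix $T=\{j_1,\dots,j_a\}$, and let $R_i=(e_S,x_{j_1},\dots,x_{j_{i-1}})$. By the chain rule, (7) and (6),
$$I(W;x_T\mid e_S)\le w\sum_iI(W;x_{j_i}\mid R_i,e_{j_i})\le w\sum_iI(W;x_{j_i}\mid R_i,e_J)=w\,I(W;x_T\mid e_J).$$

Finally, order $J$. The $x_j$ are independent given $e_J$, so (6) gives
$$I(W;x_T\mid e_J)\le\sum_{j\in T}I\bigl(W;x_j\mid e_J,(x_i)_{i\in J,\,i<j}\bigr).$$
Each $j$ lies in $T$ with probability $a/|J|$, and the sum of these terms over all $j\in J$ is $I(W;x_J\mid e_J)$. □

### 2.2 Arbitrary query budgets

A larger query budget does not help if the relevant points are scattered in a larger universe, because $s$ bits can name only about $s$ of them.

PROOF OF THEOREM 1: Let $U_0$ be the universe size in Theorem 2 for $\delta=1/2$, so that $n^{64}\le U_0\le2n^{66}$. Put $U=6QU_0$. Given an algorithm on $[U]$ with $s\le n$ bits, we simulate it on the instances of Theorem 2.

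Use the random string to choose an injection $\pi:[U_0]\to[U]$, and rename the points by $\pi$. Points outside the image are placed at distance $\Delta$ from all others, so queries involving them need no oracle call. Within one update, no pair is sent to the oracle twice. Output points are mapped back by $\pi^{-1}$.

Fix the instance and the simulated algorithm's random string. Fix also a position in the run, a memory state, and the name $\pi(u)$ of the point being updated. The queries of this update name at most $2Q$ other points. Reveal their preimages, if any, as they are named. Each lies in the image with conditional probability at most $U_0/(U-2Q)\le1/(4Q)$. So the probability that at least $a$ of them do is at most $\binom{2Q}{a}(4Q)^{-a}\le2^{-a}$.

Take $a=s+\lceil\log(200\ell U_0)\rceil\le2n$. There are $2^s$ states and at most $2\ell U_0$ positions. By a union bound, with probability at least $0.99$ no update needs more than $a^2$ oracle calls. Cut off any update that exceeds this number.

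The simulation uses $s$ bits, makes at most $8\ell n^2U_0\le U_0^{3/2}$ queries, and succeeds with probability at least $2/3-0.01>0.65$. Theorem 2 applies. □

## 3 $k$-Facility Location

The lower bound can be matched for arbitrary facility costs.

**Theorem 7** *For every $\ell\ge1$, there is a polynomial time $\ell$ pass algorithm for $k$-facility location on streams with deletions that uses $\tilde O(k^{1-1/\ell}n^{1/\ell})$ bits, including scratch space and stored random bits. With probability at least $1-1/U$, it outputs a solution and an upper bound on the cost of that solution that is at most $O(1)\,\mathrm{OPT}$. The constant does not depend on $\ell$.*

The theorem also applies to facility location whenever some optimum solution opens at most $k$ facilities.

We use two black boxes.

- The sampler of Jowhari, Sağlam and Tardos [18] maintains a multiset under insertions and deletions. For a universe and multiplicities polynomial in $U\Delta$, it uses $\tilde O(1)$ bits. It returns a uniform element of the support, or reports that there is none, up to any inverse polynomial error in $U\Delta$. We absorb these errors into the failure probability. A sampled point is returned together with its cost.
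- Local search, which opens, closes and swaps facilities, is a $(5+\epsilon)$-approximation for $k$-facility location [8, 14]. It runs in polynomial time and stores only the points and the current solution. We use it as a 6-approximation.

Fix an optimum solution $O$. Let $\lambda=\log(2U\Delta)$ and $b=\lceil c_0k\lambda\rceil$ for a large constant $c_0$. "With high probability" will mean with failure probability at most a sufficiently large negative power of $2U\Delta$.

The algorithm assigns each point $x$ to a stored center $a(x)$. It never stores the set $Y$ of unassigned points before the last pass. Instead, it computes membership in $Y$, and the map $a$, from a stored list of center sets and radii.

**Algorithm Prune$(Y,h)$:**

1. In one pass, draw $\lfloor\log n\rfloor+1$ pools, each of $4b\lceil h\rceil$ independent uniform points of $Y$.
2. For each pool in turn:
   - (a) Take its first $2b$ points that lie in the current $Y$. If there are fewer, stop.
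   - (b) Let $C$ be the first $b$ of these. Let $r$ be the least radius such that at least three quarters of the other $b$ are within distance $r$ of $C$.
   - (c) Store $(C,r)$. Assign each $x\in Y$ with $d(x,C)\le r$ to its nearest point of $C$, and remove it from $Y$.

**Lemma 8** *With high probability, a call to **Prune** shrinks $Y$ by a factor of at least $h$, and each execution of Step 2(c) at least halves $Y$. Moreover, if $Y_1\supseteq Y_2\supseteq\cdots$ are the sets just before the successive executions, over one or more calls, and $r_1,r_2,\dots$ are the radii, then*
$$\sum_i|Y_i|r_i\le64\,\mathrm{service}(Y_1,O).$$

PROOF: Each pool is independent of the earlier pools, so the $2b$ points are independent and uniform in the current $Y$.

Let $r'$ be the least radius such that at least half of $Y$ is within $r'$ of $C$. Fewer than half of the points of $Y$ are strictly closer than $r'$. By a Chernoff bound, $r\ge r'$ with high probability, so $Y$ is halved.

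If all pools are used, $Y$ ends up empty. While $Y$ retains a $1/h$ fraction of its size at the start of the call, a pool contains at least $4b$ of its points in expectation, and at least $2b$ with high probability. This proves the first sentence.

Next let $\rho$ be the least radius such that at least $15/16$ of $Y$ is within $\rho$ of $O$. Partition those points by their nearest facility. With high probability, $C$ meets every part of size at least $|Y|/(16k)$. Then at least $7/8$ of $Y$ is within $2\rho$ of $C$, and $r\le2\rho$ with high probability. By the minimality of $\rho$, at least $|Y|/16$ points of $Y$ have $d(x,O)\ge r/2$.

For $\tau\ge0$, apply this to the first $i$ with $r_i>\tau$. Since the sets halve,
$$\sum_{i:r_i>\tau}|Y_i|\le32\,\bigl|\{x\in Y_1:d(x,O)>\tau/2\}\bigr|.$$
Integrating over $\tau$ completes the proof. □

The last pass starts from a stored set $\mathcal C$ of centers, an assignment $a:X\setminus Y\to\mathcal C$, and a bound $m$ on $|Y|$.

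**Algorithm Finish:**

1. In one pass, do the following.
   - (a) Recover $Y$ from $O(m\lambda)$ samples.
   - (b) Count the points assigned to each center, and compute $D_0=\sum_{x\in X\setminus Y}d(x,a(x))$.
   - (c) For each $z\in\mathcal C$ and all $R,\varphi\in\{0,1,2,4,\dots\}$ up to $2\Delta$, find a point $x\in X$ with $d(x,z)\le R$ and $f_x\le\varphi$, if there is one.
2. Let $F'$ consist of $Y$ and the points found in Step 1(c). Put $a(y)=y$ for $y\in Y$.
3. Use local search over $F\subseteq F'$, $|F|\le k$, on the objective $\widehat{\mathrm{cost}}(F)=\sum_{x\in F}f_x+\sum_{x\in X}d(a(x),F)$. Output $F$ and $\widehat{\mathrm{cost}}(F)+D_0$.

**Lemma 9** *Let $D=D_0+|Y|\max_{x\in X}d(x,a(x))$. With high probability,*
$$\mathrm{cost}(F)\le\widehat{\mathrm{cost}}(F)+D_0\le24\,\mathrm{OPT}+25D.$$

PROOF: We replace each $o\in O$ by some $o'\in F'$. If $o\in Y$, take $o'=o$. Otherwise let $z$ be the center nearest to $o$. Step 1(c) finds $o'$ with $f_{o'}\le2f_o$ and $d(o',z)\le2d(o,z)$. Hence $d(o,o')\le3d(o,\mathcal C)$.

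Suppose that $o\notin Y$ services $x$. If $x\notin Y$, then $d(o,\mathcal C)\le d(o,x)+d(x,a(x))$. If $x\in Y$, we use $d(o,\mathcal C)\le d(o,a(o))$. Summing over $x$, the set $O'$ of replacements has $\mathrm{cost}(O')\le4\,\mathrm{OPT}+3D$.

By the triangle inequality, $\mathrm{cost}$ and $\widehat{\mathrm{cost}}$ differ by at most $D_0\le D$ on every solution. So $\widehat{\mathrm{cost}}(F)\le6(4\,\mathrm{OPT}+4D)$, and the lemma follows. □

PROOF OF THEOREM 7: Let $h=(n/k)^{1/\ell}$. We may assume $\ell\le1+\log n$, since further passes change $h$ by at most a factor of two. Starting with $Y=X$, call **Prune**$(Y,h)$ a total of $\ell-1$ times. Then $|Y|\le n/h^{\ell-1}=kh$. Call **Finish** with $m=kh$ and all the stored centers.

Each of the two terms of $D$ is at most $\sum_i|Y_i|r_i$. So $D\le128\,\mathrm{OPT}$ by Lemma 8, and Lemma 9 bounds the cost. There are $O(b\log n)$ centers in all, and each pass uses $\tilde O(kh)$ samplers. □

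## 4 Clustering with many distance queries

The streams of Theorem 2 have length at most $2U$. On streams of this length, the tradeoff disappears once the algorithm can afford to read the whole distance matrix.

**Theorem 10** *With a free random string and free scratch space, $k$-facility location on streams with deletions of length $O(U)$ has an $O(1)$-approximation algorithm that uses three passes, $\tilde O(k)$ bits and $\tilde O(U^2)$ queries. It succeeds with probability at least $2/3$.*

PROOF: We follow the grid sampling approach of [2, 12], with random partitions in place of grids. For each $\rho\in\{1,2,4,\dots\}$ up to $2\Delta$, choose a uniform $R\in[\rho/4,\rho/2]$ and a random ordering of $[U]$. Let $\phi_\rho(x)$ be the first point within distance $R$ of $x$. It can be found with $U$ queries. By [3, 10],
$$\Pr[\phi_\rho(x)\ne\phi_\rho(y)]\le O(\log U)\,d(x,y)/\rho.$$

*First pass.* For each $\rho$ and each rate $p\in\{1,1/2,1/4,\dots\}$ with $p\ge1/(2n)$, retain each point of $[U]$ independently with probability $p$. Draw $O(k\lambda^2)$ samples from the image under $\phi_\rho$ of the retained points of $X$. Let $C_0$ be the set of all these samples.

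Put $\sigma=\mathrm{service}(X,O)$. Call $x\in X$ *split* at scale $\rho$ if $\phi_\rho$ differs on $x$ and its facility in $O$. Let $n_\rho$ be the number of split points. Then $\mathrm E\sum_\rho\rho n_\rho=O(\lambda^2)\sigma$.

Fix the maps $\phi_\rho$, and for each $\rho$ consider the largest rate $p$ with $pn_\rho\le k$. With high probability, $O(k\lambda)$ split points are retained. The unsplit points have at most $k$ images. So, with high probability, every retained point of $X$ has its image in $C_0$.

If $p=1$, every point of $X$ is then within $\rho/2$ of $C_0$. Otherwise $p>k/(2n_\rho)$. With high probability, each image shared by at least $c_0\lambda/p$ unsplit points has a retained preimage in $X$. In either case, at most $O(\lambda n_\rho)$ points are farther than $\rho/2$ from $C_0$. Sum over $\rho$ and apply Markov's inequality. With probability at least $0.9$,
$$\mathrm{service}(X,C_0)\le\Lambda\sigma\quad\text{for a fixed }\Lambda=O(\lambda^3).$$

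*Second pass.* In parallel for all $\rho$, call **Prune**$(X_\rho,\Lambda)$ on
$$X_\rho=\{x\in X:\rho/2<d(x,C_0)\le\rho\}.$$
By Lemma 8, the assigned points move a total distance of at most $64\sigma$. Assign every other point of $X$ to its nearest point of $C_0$. These points move a total distance of at most $\sum_\rho\rho|X_\rho|/\Lambda\le2\sigma$.

*Third pass.* Call **Finish** with $Y=\emptyset$, using $C_0$ and the centers stored by **Prune**. Lemma 9 does not require the centers to lie in $X$, and it applies with $D\le66\sigma$.

Each pass stores $\tilde O(k)$ bits and makes $\tilde O(U)$ queries per update. The computation at the end of a pass needs at most $U^2$ distinct queries. □

## 5 Conclusion

For streams with deletions and polynomially many distance queries, constant factor $k$-facility location in $\ell$ passes takes space $k^{1-1/\ell}n^{1/\ell}$ up to polylogarithmic factors, throughout the parameter range of Theorem 1. In this setting, Chang's pass count can be divided by three and his approximation ratio made constant, but the space bound then admits no polynomial improvement.

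Some questions remain. Our hard streams are longer than the final instance by a large polynomial factor; what is the tradeoff when there are only $n^{1+\epsilon}$ updates? What is the exact complexity when $k\le\ell$? Finally, our algorithm needs a bound on the number of facilities. Can the same space be achieved under deletions when no such bound is given?

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

[2] V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang. Clustering high dimensional dynamic data streams. In *ICML*, 2017.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[4] K. L. Chang. Pass-efficient algorithms for facility location. Technical Report YALEU/DCS/TR-1337, Yale University.

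[5] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *STOC*, 2003.

[6] V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and $k$-center in sliding windows. In *ICALP*, 2016.

[7] A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.

[8] N. Devanur, N. Garg, R. Khandekar, V. Pandit, A. Saberi, and V. Vazirani. Price of anarchy, locality gap, and a network service provider game. In *WINE*, 2005.

[9] A. Ene, S. Im, and B. Moseley. Fast clustering using MapReduce. In *KDD*, 2011.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

[11] D. Fotakis. Memoryless facility location in one pass. *ACM Transactions on Algorithms*, 7(4), 2011.

[12] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. In *STOC*, 2005.

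[13] S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. In *ICALP*, 2008.

[14] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

[15] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

[16] P. Indyk. Sublinear time algorithms for metric space problems. In *STOC*, 1999.

[17] P. Indyk. Algorithms for dynamic geometric problems over data streams. In *STOC*, 2004.

[18] H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *PODS*, 2011.

[19] S. Khanna, A. Padaki, K. Singal, and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918.

[20] R. R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 56, 2004.

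[21] J. I. Munro and M. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12, 1980.
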